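\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\w}{\mathbf{w}}
\newcommand{\nv}{\boldsymbol{\nu}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\hatl}{\widehat{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Lower Bounds on All Generalization Measures for\\
Randomly Perturbed, Over-parametrized ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
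\maketitle

\begin{abstract}
We ask whether any complexity measure can improve on norm over margin. We
take the output of an arbitrary learning algorithm, perturb its last hidden
layer by Gaussian noise of fixed relative size, and prove a lower bound on
every distribution-free generalization bound at the resulting network. The
inputs are sub-Gaussian in dimension $n$ and the binary labels are arbitrary.
The sample size $m$ is polynomial in $n$, at least $n$ and the width, and at
most a small fraction of the effective number of parameters. For two-layer
networks with inputs uniform on the sphere and a first layer of large stable
rank, this identifies the best possible bound, up to a small additive error,
as the margin loss at a constant multiple of $\text{norm}/\sqrt m$. The lower
bound extends to any depth, with a smaller error constant, when the
representation below the last hidden layer keeps a constant linear
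correlation with the input.
\end{abstract}

\section{Introduction}

Neural networks often predict well although they have enough parameters to
fit random labels \cite{zhang}. Neyshabur, Bhojanapalli, McAllester and
Srebro \cite{source} proposed to explain this by finding a complexity measure,
a function of the weights and possibly of the training set, that guarantees
generalization and is small on trained networks. They examined norms divided
by the margin, and sharpness combined with norm. These measures separated true
labels from random ones. None of them accounted for the improvement in test
error at large width, and the $\ell_2$ norm measure eventually increased with
the width. Many more candidates have since been tested \cite{jiang}.

Is there a better measure that has not been found yet? How small can
\emph{any} generalization bound be at a given network?

Known negative results leave this open. Lower bounds on Rademacher complexity
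and fat-shattering dimension \cite{bft,grs,vss} concern an entire norm ball,
so they allow a finer measure to be much smaller at the networks that training
finds. Nagarajan and Kolter show that particular norms grow with the width
\cite{nkinit}, and construct problems on which two-sided uniform convergence
fails \cite{nk}. Bartlett and Long \cite{bl} show that bounds computed from the
learned predictor can be loose for least-norm linear regression. Gastpar,
Nachum, Shafer and Weinberger \cite{gnsw} show that in an over-parametrized
setting no bound is tight for all algorithms and all distributions. As they
point out, this does not say that a bound fails on any specified algorithm and
distribution.

No lower bound can hold at every individual network, because a bound may
single out one network in advance and apply Hoeffding's inequality to it. As
in smoothed analysis \cite{st}, we therefore evaluate the bound after a random
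perturbation of the weights. This is the kind of perturbation that defines
expected sharpness in \cite{source}, and its relative size may be any fixed
constant. We prove the following for sub-Gaussian inputs in $\R^n$, width $h$,
and sample sizes $\max\{n,h\}\le m\le \mathrm{poly}(n)$ at which the network is
over-parametrized.
\begin{itemize}
\item At a perturbed two-layer network, no bound certifies an error below a
fixed constant unless a constant fraction of the margins exceed a constant
times $\text{norm}/\sqrt m$. The norm is the $\ell_2$ measure of \cite{source}
after the best node-wise rescaling.
\item If the inputs are uniform on the sphere and the first layer has large
stable rank, every bound is at least the margin loss at this scale, up to a
small additive term. The classical margin bound attains the same scale, with
no logarithmic gap (Theorem~\ref{thm:two}).
\item At any depth, a lower bound of the first kind holds with the norm
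replaced by a product of sharpness and effective size, provided the lower
layers keep a constant linear correlation with the input
(Theorem~\ref{thm:deep}).
\end{itemize}
We assume nothing about the labels, the initialization, or how far training
moves the weights. The bound may depend on the training set, may be designed
for the algorithm and its random seed, and may use unlimited computation.

The proof builds a second population on which the perturbed network performs
badly, although the training set and the weights have almost the same joint
law as before. Comparing two indistinguishable populations is also the
strategy of \cite{bl,gnsw}. The difficulty here is that the second population
must be fixed before we know which network the algorithm will return. We
overcome it by hiding in the population a pool of directions from which any
ReLU unit can draw a harmful perturbation.

\subsection*{Notation}

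An example is $z=(x,y)$ with $x$ a unit vector in $\R^n$ and $y\in\{\pm1\}$.
A distribution $D$ of examples is \emph{$K$-sub-Gaussian} if
\begin{equation}\label{eq:subg}
\E_D\exp\big(n(u\cdot x)^2/K\big)\le 2\qquad\text{for every unit vector }u .
\end{equation}
This implies $\norm{\E_D xx^\top}_2\le K/n$. Inputs uniform on the sphere or
on the normalized hypercube satisfy \eqref{eq:subg} with $K=4$.

With $\phi(u)=\max\{u,0\}$, a network with weights $\w$ computes
\[
f_\w(x)=\sum_{j=1}^h a_j\,\phi\big(w_j\cdot\Phi(x)\big),
\]
where the bounded map $\Phi$, with values in $\R^p$, is computed by the lower
layers. Their weights are part of $\w$ and their architecture is arbitrary.
A two-layer network has $\Phi(x)=x$. We write $\w+\nv$ for the network in
which each $w_j$ is replaced by $w_j+\nu_j$.

The margin loss is $L_\gamma(\w)=D(yf_\w(x)\le\gamma)$, and $\hatl_\gamma$ is
its empirical version on the training set $S\sim D^m$. The error under a
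distribution $D'$ is $L^{D'}(\w)=D'(yf_\w(x)\le0)$. For vectors $\norm\cdot$
is the Euclidean norm. For matrices $\norm\cdot_2$, $\norm\cdot_F$ and
$\norm\cdot_*$ are the spectral, Frobenius and nuclear norms. For a function
$F$ of the input, $\norm F_D^2=\E_D\norm{F(x)}^2$. The standard Gaussian
measure on $\R^n$ is $\G$. All algorithms and bounds are assumed measurable.

\section{Complexity Measures and Their Limits}\label{sec:measures}

A complexity measure that guarantees generalization gives an upper bound on
the test error, so we work directly with such bounds. Fix the architecture
and $m$. A function $B(\w,S)$ is a \emph{$\delta$-valid bound} if for every
distribution $D'$ of examples,
\begin{equation}\label{eq:valid}
\Pr_{S\sim D'^m}\big[\,L^{D'}(\w)\le B(\w,S)\text{ for all }\w\,\big]\ge1-\delta .
\end{equation}
The function $B$ may depend on anything chosen before $S$ is drawn. Thus the
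definition includes bounds based on the distance from initialization
\cite{nkinit,lx}, as well as VC, norm and margin bounds. It does not include
estimates from additional data, or bounds that hold only for one input
distribution. A PAC-Bayes bound on the error averaged over a perturbation
\cite{source,dr} is also outside the definition, but any version of it that
holds for individual networks is included.

\subsection{Effective Size}

For a two-layer network define
\[
P_1(\w)=\sum_j\abs{a_j}\norm{w_j},\qquad
P_2(\w)=\Big(\sum_j a_j^2\norm{w_j}^2\Big)^{1/2},\qquad
N(\w)=n\,\frac{P_1(\w)^2}{P_2(\w)^2},
\]
with $0/0=0$. Here $P_1$ is the infimum, over node-wise rescalings, of the
product of the Frobenius norms of the two layers, and $P_2$ is the
$\ell_2$-path norm \cite{nts}. We call $N(\w)$ the effective number of
parameters. It is at most $nh$, and has order $nh$ when the units have
comparable sizes. Once $m\gg nh\log(nh)$, the VC bound \cite{bhlm} certifies
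every network with small training error, whatever its margins. Our results
concern the over-parametrized range $m\le cN(\w)$.

We also use the stable rank of the first layer after the best rescaling,
\[
R(\w)=\Big\lVert\sum_j\lambda_j\frac{w_jw_j^\top}{\norm{w_j}^2}\Big\rVert_2^{-1},
\qquad \lambda_j=\frac{\abs{a_j}\norm{w_j}}{P_1(\w)},
\]
where units with $w_j=0$ are omitted. It is large when the units do not
concentrate on a few directions.

\subsection{Optimality of Norm over Margin}

\begin{thm}\label{thm:two}
Fix $K\ge4$, $\sigma\in(0,1]$ and $\beta,\delta\in(0,1)$. There are positive
constants $c_1,C_1$ depending only on $(K,\sigma)$, and $c,C_2$ depending only
on $(K,\sigma,\beta)$, such that the following holds for all
$n\ge n_0(K,\sigma,\beta,\delta)$. Let $\max\{n,h\}\le m\le n^K$ and let $D$ be
$K$-sub-Gaussian. Let $\w$ be the two-layer network returned on $S\sim D^m$ by
any algorithm, possibly randomized, and draw independent
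$\nu_j\sim\mathcal N(0,\sigma^2\norm{w_j}^2I/n)$.
\begin{enumerate}
\item[(a)] For every $\delta$-valid bound $B$, with probability at least
$1-\delta-\beta$, if $m\le cN(\w)$ then
\[
B(\w+\nv,S)\ \ge\ L_{cP_1(\w)/\sqrt m}(\w+\nv)-\kappa-\beta .
\]
Here $\kappa=1-c_1$. If $x$ is uniform on the sphere, one may take
$\kappa=\min\{1-c_1,\,C_1/R(\w)\}$.
\item[(b)] There is a $\delta$-valid bound $B^*$, independent of $D$ and of
the algorithm, such that with probability at least $1-\beta$,
\[
B^*(\w+\nv,S)\ \le\ L_{C_2P_1(\w)/\sqrt m}(\w+\nv)+\beta .
\]
\end{enumerate}
\end{thm}

Part (b) is the classical margin bound \cite{bartlett98,kp,bm,nts}. Part (a)
is the new statement. On the sphere, when $R(\w)$ is large, the two parts place
the best possible bound between the margin losses at two constant multiples of
$P_1(\w)/\sqrt m$. Further information about the network or the training set,
including its sharpness, can improve this scale by at most a constant factor.

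For other sub-Gaussian inputs, or small $R(\w)$, part (a) is a lower bound on
the sample size needed to certify a small constant error. We can state it in
units of sample complexity, the units in which \cite{source} compares measures.

\begin{cor}\label{cor:measure}
In the setting of Theorem~\ref{thm:two}, let $\beta\le c_1/4$. Let
$\mathcal M$ be any complexity measure such that, for every distribution, with
probability at least $1-\delta$ every network $\w'$ with
$\mathcal M(\w',S)\le m$ has error at most $c_1/4$. Let $\Gamma>0$, which may
depend on $\w+\nv$, satisfy $L_\Gamma(\w+\nv)\ge1-c_1/4$. Then with
probability at least $1-\delta-\beta$,
\[
m\le\min\Big\{cN(\w),\ \frac{c^2P_1(\w)^2}{\Gamma^2}\Big\}
\quad\Longrightarrow\quad \mathcal M(\w+\nv,S)>m .
\]
\end{cor}

\begin{proof}
The bound equal to $c_1/4$ when $\mathcal M\le m$, and to $1$ otherwise, is
$\delta$-valid. Under the displayed condition, part (a) shows that it is at
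least $c_1/2$.
\end{proof}

If the perturbation increases $\mathcal M$ by a factor of at most $A$, we get
$\mathcal M(\w,S)>m/A$ at the unperturbed network. So in this range a measure
can do much better than norm over margin only if it changes by a large factor
under noise of relative size $\sigma$.

\subsection{Dependence on the Width}

Suppose the units have sizes $\abs{a_j}\norm{w_j}\asymp\sqrt{n/h}$, which is
their typical size at a standard initialization with outputs of order one, and
suppose the margins of the perturbed network are $O(1)$. Then $N(\w)$ and
$P_1(\w)^2$ both have order $nh$. By Corollary~\ref{cor:measure}, every measure
exceeds $m$ at $\w+\nv$ for all widths between a constant times $m/n$ and $m$.
For such networks, the deterioration with width that \cite{source} observed in
the $\ell_2$ measure cannot be removed by choosing another measure.

This can happen while the test error stays small. Let $x$ be uniform on the
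sphere and $y=\sign(x_1)$. Use two units to compute $\sqrt n\,x_1$. Arrange
the other units in cancelling pairs, with outgoing weights $\pm h^{-1/2}$ and
incoming weights that cycle through $\sqrt n$ times the coordinate vectors.
The perturbed output has mean $\sqrt n\,x_1$ and sub-Gaussian fluctuations of
size $O(\sigma)$, so its expected error is $O(\sigma)$. For $n\le h\le m\le n^K$
and $m=o(nh)$, both $R(\w)$ and $P_1(\w)/\sqrt m$ tend to infinity. Every
$\delta$-valid bound is then at least $1-o(1)$ with probability at least
$1-\delta-o(1)$.

\section{A Lower Bound at Any Depth}\label{sec:deep}

We now allow arbitrary lower layers. Draw independent
$\nu_j\sim\mathcal N(0,\sigma_j^2I_p)$, where the levels $\sigma_j\ge0$ may
depend on $S$, $\w$ and $D$. Independent noise in the other layers can be
regarded as part of the algorithm. Put
\[
s_j=\sigma_j\norm\Phi_D,\qquad T_1=\sum_j\abs{a_j}s_j,\qquad
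T_2=\Big(\sum_ja_j^2s_j^2\Big)^{1/2},\qquad N=n\,T_1^2/T_2^2 .
\]
The number $s_j$ is the root mean square of the noise entering unit $j$. The
variance of the output under the perturbation, averaged over $x$, is at most
$T_2^2$, so $T_2$ plays the role of expected sharpness.

We need three conditions. The first says that the lower layers keep linear
information about the input. The second says that the noise is a fixed
fraction of each pre-activation. The third is over-parametrization.
\begin{itemize}
\item[(A1)] $\alpha(\Phi):=\norm{\E_D[\Phi(x)x^\top]}_*/\norm\Phi_D\ge1/K$.
\item[(A2)] $\norm{w_j\cdot\Phi}_D\le Ks_j$ for every $j$.
\item[(A3)] $m\le cN$.
\end{itemize}
Two-layer networks have $\alpha=1$. A residual representation $\Phi=x+F$ with
$\norm F_D\le1/2$ has $\alpha\ge1/3$, and a concatenation $\Phi=(x,F)$ has
$\alpha\ge(1+\norm F_D^2)^{-1/2}$, whatever the depth of $F$. For a three-layer
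network on the uniform sphere, $\Phi(x)=\phi(W_1x)$ has
$\alpha=\norm{W_1}_*/(\sqrt{2n}\norm{W_1}_F)$. Condition (A1) fails for
representations that collapse to a few dimensions.

\begin{thm}\label{thm:deep}
For $K\ge4$ and $\beta\in(0,1)$ there are positive constants $c_1(K)$,
$c(K,\beta)$ and $n_0(K,\beta)$ with the following property. Let $n\ge n_0$,
let $\max\{n,h\}\le m\le n^K$, and let $D$ be $K$-sub-Gaussian. Let $\w$ be
returned on $S\sim D^m$ by any algorithm, possibly randomized, and let $B$ be
any $\delta$-valid bound. With probability at least $1-\delta-\beta$, if
(A1)--(A3) hold then
\[
B(\w+\nv,S)\ \ge\ c_1-D\big(yf_{\w+\nv}(x)>\gamma\big)-\beta,
\qquad \gamma=c\,T_1\sqrt{\frac nm}=c\,T_2\sqrt{\frac Nm}.
\]
\end{thm}

In words, to certify a small error for a network whose margins are mostly
below $\Gamma$, the sample size must be at least of order
$N\min\{1,T_2^2/\Gamma^2\}$. In \cite{source}, sharpness is combined with a
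second factor that measures size to obtain a sufficient condition for
generalization. Theorem~\ref{thm:deep} gives a necessary condition of the same
form for any guarantee on individual networks.

\paragraph{Proof of Theorem~\ref{thm:deep}}
We condition on the random seed of the algorithm, so that $\w$ and the
$\sigma_j$ are functions of $S$. In particular $B$ may depend on the seed. Let
$\ell=\lceil40K\rceil+8$. A small constant $\epsilon>0$ will be chosen at the
end. Throughout, $C$ denotes constants depending only on $K$. The notation
$o(1)$ refers to $n\to\infty$ with $K$, $\beta$ and $\epsilon$ fixed, uniformly
in everything else.

We begin with a finite set of ways to deform a Gaussian without changing its
moments of order below $\ell$. Every ReLU unit responds to one of them. The
lemmas of this section are proved in Appendix~\ref{app:proofs}.

\begin{lem}\label{lem:dict}
There are $c_0>0$ and a finite set $\Psi=-\Psi$ of smooth functions on $\R$,
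depending only on $K$, with the following properties. Let
$G\sim\mathcal N(0,1)$.
\begin{enumerate}
\item[(i)] Each $\psi\in\Psi$ has $\abs\psi,\abs{\psi'},\abs{\psi''}\le1$ and
$\E[G^q\psi(G)]=0$ for all integers $0\le q<\ell$.
\item[(ii)] If $(A,V)$ is independent of $G$, with $\E A^2\le K^2+1$,
$\E V^2\le1$ and $\E V\ge1/K$, then $\E[\phi(A+VG)\psi(G)]\ge c_0$ for some
$\psi\in\Psi$.
\end{enumerate}
\end{lem}

\emph{The second population.}
Let $J=\abs\Psi$, assume $\epsilon^2\le1/(32KJ)$, and put
$\eta=\epsilon\sqrt{n/m}$, so that $\eta\le\epsilon\le1/4$. For $t\in\R^n$
define
\[
\bar\psi(t)=\E_D[y\psi(t\cdot x)],\qquad
g_\psi(t,z)=\eta\big(y\psi(t\cdot x)-\bar\psi(t)\big).
\]
Then $\abs{g_\psi}\le2\eta\le1/2$, and $g_\psi$ has mean zero both in
$z\sim D$ and in $t\sim\G$. Draw independent directions $t_{j,\psi}\sim\G$, one
for each unit $j$ and each $\psi\in\Psi$, and call the collection $\bt$. Set
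\begin{equation}\label{eq:twin}
p_\bt(z)=\prod_{j,\psi}\big(1+g_\psi(t_{j,\psi},z)\big),\qquad
Z(\bt)=\E_Dp_\bt,\qquad D_\bt=\frac{p_\bt}{Z(\bt)}\,D .
\end{equation}
This population does not depend on the algorithm. Hiding a direction by
matching Gaussian moments is an idea from statistical query lower bounds
\cite{dks}.

For a finite sequence $S'$ of examples, let $\pi_{S',\psi}$ be the probability
measure on $\R^n$ whose density with respect to $\G$ is proportional to
$\prod_{z\in S'}(1+g_\psi(t,z))$. We compare two joint laws for $\bt$ and a
sample $S'$ of size $m'$:
\begin{itemize}
\item Under $\sP_{m'}$, draw $\bt$ as above and then $S'\sim D_\bt^{m'}$.
\item Under $\sQ_{m'}$, draw $S'\sim D^{m'}$ and then independent
$t_{j,\psi}\sim\pi_{S',\psi}$.
\end{itemize}
The next lemma says that the order does not matter. Statements of this kind
are known as quiet planting in random constraint satisfaction \cite{aco,kz}.

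\begin{lem}\label{lem:plant}
For $m\le m'\le m+2$, we have $\TV(\sP_{m'},\sQ_{m'})=o(1)$.
\end{lem}

From now on, $S$ denotes the first $m$ examples of $S'$. Any further examples
serve as test points.

\emph{The perturbation.}
We would like to use the hidden directions as the noise $\nv$, but their
correlation with $S$ could be detected. A short move removes it.

\begin{lem}\label{lem:move}
For each $S$ and $\psi$ there is a coupling $(t,\xi)$ of $\pi_{S,\psi}$ and
$\G$, measurable in $S$, such that with probability at least
$1-C\epsilon-o(1)$ over $S\sim D^m$,
\begin{equation}\label{eq:move}
\E\norm{t-\xi}^2\le\epsilon n\qquad\text{for every }\psi\in\Psi .
\end{equation}
\end{lem}

Call $S$ \emph{good} if (A1)--(A3) and \eqref{eq:move} hold. For good $S$, a
unit with $s_j=0$ vanishes $D$-almost surely by (A2), and we omit it. Let
$O\in\R^{p\times n}$ be the polar factor of $\E_D[\Phi x^\top]$, so that
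$\norm O_2\le1$ and $\E_D[\Phi(x)\cdot Ox]=\norm{\E_D[\Phi x^\top]}_*$. If
$\xi_j\in\R^n$ and $\xi_j'\in\R^p$ are independent standard Gaussian vectors,
then
\begin{equation}\label{eq:nu}
\nu_j=\sigma_j\big(O\xi_j+(I-OO^\top)^{1/2}\xi_j'\big)
\end{equation}
has the law required in the theorem. Fix a good $S$, take this Gaussian noise
and an independent $x$ from $D$, and write
\[
U_j=\frac{(w_j+\nu_j)\cdot\Phi(x)}{s_j},\qquad G_j=\xi_j\cdot x,\qquad
V=\frac{\Phi(x)\cdot Ox}{\norm\Phi_D},\qquad
v(x)=\frac{\norm{\Phi(x)}}{\norm\Phi_D}.
\]
Given $x$, the pair $(U_j,G_j)$ is Gaussian, $G_j$ is standard, $U_j$ has
variance $v(x)^2$, and their covariance is $V$. Hence $(U_j-VG_j,V)$ is
independent of $G_j$. By (A1) and (A2) it satisfies the hypotheses of
Lemma~\ref{lem:dict}(ii). Since $\Psi=-\Psi$, we can choose $\psi_j\in\Psi$,
as a function of $S$, so that
\[
r_j(x):=-\sign(a_j)\,\E\big[\phi(U_j)\psi_j(G_j)\mid x\big]
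\qquad\text{satisfies}\qquad\E_Dr_j\ge c_0 ,
\]
where we take $\sign(0)=1$. As $\psi_j(G_j)$ has mean zero, the
Cauchy--Schwarz inequality gives $\abs{r_j}\le v$. Let
$r=\sum_j\abs{a_j}s_jr_j/T_1$. Then $\E_Dr\ge c_0$ and
$\E_Dr^2\le\E_Dv^2=1$, so by the Paley--Zygmund inequality
\begin{equation}\label{eq:pz}
D(r\ge c_0/2)\ge c_0^2/4=:c_1 .
\end{equation}
If $S$ is not good, choose the $\psi_j$ in any fixed way.

We now add the noise to both $\sP_{m'}$ and $\sQ_{m'}$. Independently for each
$j$, draw $\xi_j$ from the coupling of Lemma~\ref{lem:move} for $(S,\psi_j)$,
conditioned on $t=t_{j,\psi_j}$. Draw $\xi_j'$ as a fresh standard Gaussian
vector, and define $\nv$ by \eqref{eq:nu}. The same rule is applied under both
laws, so Lemma~\ref{lem:plant} still holds. The rule does not look at the test
points. Under $\sQ_m$, the $\xi_j$ are independent standard Gaussians given
$S$. Thus \emph{under $\sQ_m$ the pair $(S,\nv)$ has exactly the law in the
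theorem}.

Although the noise no longer depends on the training set, it still shifts the
output at a test point. Let $\bar f(x)$ be the mean of $f_{\w+\nv}(x)$ under
Gaussian noise, given $S$.

\begin{lem}\label{lem:shift}
For large $n$ and good $S$, under $\sQ_{m+1}$ with test point $(x,y)$,
\[
\E\Big[\,\big\lvert yf_{\w+\nv}(x)-y\bar f(x)+\eta T_1r(x)\big\rvert\ \Big|\ S\Big]
\le C\sqrt\epsilon\,\eta T_1 ,
\]
provided the constant $c$ in (A3) is at most $\epsilon^3$.
\end{lem}

\emph{The error on the second population.}
Put $\gamma_0=c_0\eta T_1/8$. For good $S$ let
\[
H_S=\{(x,y):\ y\bar f(x)\le2\gamma_0,\ r(x)\ge c_0/2\},
\]
and let $H_S$ be empty otherwise. On $H_S$ we have
$y\bar f-\eta T_1r\le-2\gamma_0$. By Lemma~\ref{lem:shift} and Markov's
inequality, the event that the test point lies in $H_S$ and has
$yf_{\w+\nv}(x)>0$ has $\sQ_{m+1}$-probability at most $C\sqrt\epsilon$. Under
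$\sP_{m+1}$, the test point has law $D_\bt$ given $(\bt,S,\nv)$.
Lemma~\ref{lem:plant} therefore gives
\[
\E_{\sP_m}\big(D_\bt(H_S)-L^{D_\bt}(\w+\nv)\big)_+\le C\sqrt\epsilon+o(1).
\]
With two test points $z,z'$ we also have
\[
\E_{\sP_m}\big(D_\bt(H_S)-D(H_S)\big)^2
=\E_{\sP_{m+2}}\big[(1_{H_S}(z)-D(H_S))(1_{H_S}(z')-D(H_S))\big]=o(1),
\]
because the last expectation is zero under $\sQ_{m+2}$.

Given $\bt$, under $\sP_m$ the set $S$ is an i.i.d.\ sample from $D_\bt$. So
\eqref{eq:valid} shows that $B(\w+\nv,S)\ge L^{D_\bt}(\w+\nv)$ with
$\sP_m$-probability at least $1-\delta$. Combining this with the last two
displays and Markov's inequality,
\begin{equation}\label{eq:transfer}
\sP_m\big[S\text{ is good and }B(\w+\nv,S)<D(H_S)-\beta/2\big]
\le\delta+C\sqrt\epsilon/\beta+o(1).
\end{equation}
By Lemma~\ref{lem:plant} the same estimate holds under $\sQ_m$. The event
involves only $(S,\nv)$, so the estimate holds for the law in the theorem.

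It remains to replace $\bar f$ by $f_{\w+\nv}$. For $c\le\epsilon^3$,
condition (A3) gives
\begin{equation}\label{eq:T2}
T_2\le\sqrt\epsilon\,\eta T_1 .
\end{equation}
Under Gaussian noise, for good $S$, Chebyshev's inequality yields
$\E_{\nv}D(\abs{f_{\w+\nv}-\bar f}>\gamma_0)\le T_2^2/\gamma_0^2\le C\epsilon$.
Outside an event of probability $C\epsilon/\beta$, it follows that
$D(H_S)\ge L_{\gamma_0}(\w+\nv)-D(r<c_0/2)-\beta/2$.

Choose $\epsilon$ small in terms of $K$ and $\beta$, put
$c=\min\{\epsilon^3,c_0\epsilon/8\}$, and take $n$ large. Then
$\gamma\le\gamma_0$. By \eqref{eq:transfer} and Lemma~\ref{lem:move}, with
probability at least $1-\delta-\beta$, conditions (A1)--(A3) imply
\begin{equation}\label{eq:final}
B(\w+\nv,S)\ \ge\ L_\gamma(\w+\nv)-D(r<c_0/2)-\beta .
\end{equation}
Together with \eqref{eq:pz} this proves the theorem.\qed

\medskip
The proof uses \eqref{eq:valid} only for distributions that have a density
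with respect to $D$. When the labels are a function of the input, the lower
bound therefore applies even to bounds that are told this function.

\paragraph{Proof of Theorem~\ref{thm:two}}
(a) Here $\Phi(x)=x$, $\alpha=1$ and $s_j=\sigma\norm{w_j}/\sqrt n$. By
\eqref{eq:subg}, $\norm{w_j\cdot x}_D\le(\sqrt K/\sigma)s_j$. So (A1) and (A2)
hold with $K$ replaced by $\max\{K,\sqrt K/\sigma\}$. Also
$T_1=\sigma P_1/\sqrt n$ and $N=N(\w)$. Theorem~\ref{thm:deep} now gives the
claim with $\kappa=1-c_1$, after multiplying $c$ by $\sigma$.

On the uniform sphere $O=I$, and $r_j$ is a $1$-Lipschitz function of
$w_j\cdot x/s_j$. By the Cauchy--Schwarz inequality,
\[
\abs{r(x)-r(x')}\le\frac{\sqrt n}{\sigma}\sum_j\lambda_j
\frac{\abs{w_j\cdot(x-x')}}{\norm{w_j}}
\le\frac{\sqrt n}{\sigma\sqrt{R(\w)}}\norm{x-x'} .
\]
The Poincar\'e inequality on the sphere, whose constant is $1/(n-1)$, gives
$\Var_Dr\le2/(\sigma^2R(\w))$. Since $\E_Dr\ge c_0$, we get
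$D(r<c_0/2)\le8/(c_0^2\sigma^2R(\w))$. Substituting in \eqref{eq:final} proves
the second claim.

(b) The class of networks with $P_1\le1$ has Rademacher complexity at most
$2/\sqrt m$ \cite{bm,nts}. The standard ramp loss argument \cite{kp,bm} then
shows, for fixed $\theta>0$ and $\delta'\in(0,1)$ and any distribution, that
each of the inequalities
\[
L_0\le\hatl_{\theta P_1}+\Delta,\qquad
\hatl_{\theta P_1}\le L_{2\theta P_1}+\Delta,\qquad
\text{where }\Delta=\frac4{\theta\sqrt m}+\sqrt{\frac{\ln(1/\delta')}{2m}},
\]
holds simultaneously for all networks with probability at least $1-\delta'$.
Take $\theta=32/(\beta\sqrt m)$. Let $B^*$ be the right side of the first
inequality with $\delta'=\delta$, and apply the second with $\delta'=\beta/2$.
By Gaussian concentration and a union bound over the $h\le n^K$ units,
$P_1(\w+\nv)\le2P_1(\w)$ with probability $1-o(1)$. This proves (b) with
$C_2=128/\beta$.\qed

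\section{Conclusion}

We have shown that the search for a better complexity measure has a limit that
holds for all training algorithms. For over-parametrized two-layer networks of
large stable rank on spherical inputs, with
$\max\{n,h\}\le m\le\mathrm{poly}(n)$, norm over margin is optimal up to
constants once the weights are perturbed. In this setting, an explanation of
generalization that goes further must use something that the perturbation
destroys, such as closeness to the initialization, or must give up validity
over all distributions and all individual networks.

Our results are asymptotic, and the constants are not explicit because
Lemma~\ref{lem:dict} uses compactness. For deeper networks we need (A1), we use
the noise in only one layer, and we have no matching upper bound. Determining
the optimal measure at greater depth remains open.

\appendix

\section{Proofs}\label{app:proofs}

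We first record some estimates. For unit vectors $x,x'$ write
$\rho=x\cdot x'$. By Lemma~\ref{lem:dict}(i), the Hermite expansion of each
$\psi\in\Psi$ starts at degree $\ell$ or later, and that of $\psi'$ at degree
$\ell-1$ or later. Mehler's formula gives, for $t\sim\G$,
\begin{equation}\label{eq:mehler}
\abs{\E\,\psi(t\cdot x)\psi(t\cdot x')}\le\abs\rho^{\ell},\qquad
\abs{\E\,\psi'(t\cdot x)\psi'(t\cdot x')}\le\abs\rho^{\ell-1}.
\end{equation}
Consequently, for any distribution $D'$,
\begin{equation}\label{eq:mean}
\E_{t\sim\G}\big(\E_{D'}[y\psi(t\cdot x)]\big)^2\le\E_{D'\times D'}\abs\rho^\ell .
\end{equation}
Under $D\times D$, condition \eqref{eq:subg} gives $\E e^{n\rho^2/K}\le2$, and
hence
\begin{equation}\label{eq:moments}
\E\rho^{2\ell}\le Cn^{-\ell},\qquad
\vartheta:=(\E\abs\rho^\ell)^{1/2}\le Cn^{-\ell/4}.
\end{equation}
By the choice of $\ell$ and $m\le n^K$, any quantity of order $n^{1-\ell/4}$ is
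at most $m^{-10}$ for large $n$.

\subsection{Proof of Lemma~\ref{lem:dict}}

Let $\mathcal T$ be the space of smooth compactly supported $\psi$ with
$\E[G^q\psi(G)]=0$ for $0\le q<\ell$. Fix $(A,V)$ as in (ii) and let
$F(u)=\E\phi(A+Vu)$. This function is nonnegative and Lipschitz. It is not
constant, since $F(u)\ge\E A+u/K$ for $u\ge0$. A nonnegative Lipschitz
polynomial is constant, so $F$ is not a polynomial.

Suppose that $\E[F(G)\psi(G)]=0$ for all $\psi\in\mathcal T$. As a linear
functional on smooth compactly supported functions,
$\psi\mapsto\E[F(G)\psi(G)]$ then vanishes on the common kernel of the $\ell$
functionals $\psi\mapsto\E[G^q\psi(G)]$, so it is a linear combination of
them. This makes $F$ a polynomial, a contradiction. After rescaling, some
$\psi\in\mathcal T$ satisfies (i) and $\E[\phi(A+VG)\psi(G)]>0$.

The laws of the pairs $(A,V)$ allowed in (ii) have bounded second moments.
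They are therefore tight and uniformly integrable, and form a compact set in
the weak topology. For fixed $\psi$, the quantity $\E[\phi(A+VG)\psi(G)]$ is
the expectation of a Lipschitz function of $(A,V)$, so it is continuous on
this set. The open sets on which these quantities are positive cover the set.
Take a finite subcover, and let $\Psi$ consist of the corresponding functions
and their negatives. The maximum over $\Psi$ is continuous and positive on a
compact set, so it is at least some $c_0>0$.\qed

\subsection{Proof of Lemma~\ref{lem:plant}}

Call a distribution $D'$ \emph{regular} if
$\norm{\E_{D'}xx^\top}_2\le4K/n$ and $\E_{D'\times D'}\abs\rho^\ell\le m^{-6}$.
For large $n$, $D$ is regular.

\medskip\noindent\textbf{One direction.}
Let $D'$ be regular and $\psi\in\Psi$. Define
\[
g'(t,z)=\eta\big(y\psi(t\cdot x)-\E_{D'}[y\psi(t\cdot x)]\big),\qquad
Y'(S')=\E_{t\sim\G}\prod_{z\in S'}(1+g'(t,z)).
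\]
Thus $Y'$ is the density, with respect to $D'^{m'}$, of a sample drawn from
$(1+g'(t,\cdot))D'$ with $t\sim\G$. We claim that
\begin{equation}\label{eq:one}
\E_{D'^{m'}}(Y'-1)^2\le m^{-4}.
\end{equation}
With independent $t,t'\sim\G$,
\[
\E Y'^2=\E_{t,t'}\big(1+\E_{D'}[g'(t,z)g'(t',z)]\big)^{m'}
\le\E_{t'}\E_te^{F_{t'}(t)},\qquad
F_{t'}(t)=m'\eta^2\,\E_{D'}[\psi(t\cdot x)\chi(z)],
\]
where $\chi(z)=yg'(t',z)/\eta$ satisfies $\abs\chi\le2$. Fix $t'$. The function
$F_{t'}$ is bounded and has mean zero under $\G$. Since
$m'\eta^2\le2\epsilon^2n$, regularity and \eqref{eq:mehler} give
\begin{align*}
\norm{\nabla^2F_{t'}}_2&\le2\epsilon^2n\cdot2\cdot4K/n\le1/2,\\
\E_t\norm{\nabla F_{t'}}^2
&=(m'\eta^2)^2\,\E_{D'\times D'}\big[\chi(z)\chi(z')\,\rho\,
\E_t\psi'(t\cdot x)\psi'(t\cdot x')\big]\le16\epsilon^4n^2m^{-6}.
\end{align*}
By Lemma~\ref{lem:second} and $n\le m$, we get
$\E Y'^2\le\exp(16\epsilon^4m^{-4})\le1+m^{-4}$. As $\E Y'=1$, this proves
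\eqref{eq:one}.

\medskip\noindent\textbf{Partial products are regular.}
List the $k=Jh\le Jm$ directions as $t_1,\dots,t_k$, with corresponding
functions $g_1,\dots,g_k$. Let $p_i$ be the product of the first $i$ factors in
\eqref{eq:twin}, and put $Z_i=\E_Dp_i$ and $D_i=p_iD/Z_i$. Then $D_0=D$ and
$D_k=D_\bt$. We have $\E_\bt p_i(z)=1$ for every $z$, and
\[
\E_\bt[p_i(z)p_i(z')]=\prod_{q\le i}\big(1+\E_t[g_q(t,z)g_q(t,z')]\big).
\]
By \eqref{eq:mehler} and \eqref{eq:mean}, each factor differs from $1$ by at
most $\eta^2(\abs\rho^\ell+3\vartheta)$. Moreover
$k\eta^2\le J\epsilon^2n\le n/(2K)$; this is where we use $h\le m$. With
$u=\frac n{2K}(\abs\rho^\ell+3\vartheta)$, for large $n$,
\[
\big\lvert\E_\bt[p_i(z)p_i(z')]-1\big\rvert\le ue^u\le2u\,e^{n\rho^2/(2K)} .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:moments}, the average of the
right side over $D\times D$ is at most $Cn^{1-\ell/4}\le m^{-10}$. Expanding
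the squares, we obtain
\[
\E_\bt(Z_i-1)^2\le m^{-10},\qquad
\E_\bt\norm{\E_D[(p_i-1)xx^\top]}_F^2\le m^{-10},
\]
and also
\[
\E_\bt\E_{D\times D}\big[p_i(z)p_i(z')\abs\rho^\ell\big]\le2m^{-10}.
\]
By Markov's inequality, outside an event of probability $Cm^{-3}$ we have
$\abs{Z_i-1}\le m^{-2}$, the Frobenius norm above is at most $1/m\le K/n$, and
$\E_{D\times D}[p_i(z)p_i(z')\abs\rho^\ell]\le m^{-7}$. In that case $D_i$ is
regular.

\medskip\noindent\textbf{Adding the directions one at a time.}
Condition on $t_1,\dots,t_{i-1}$, and suppose that $D'=D_{i-1}$ is regular. Let
$b=\E_{D'}g_i(t_i,z)$, so that $g_i-b=g'$ in the notation above. The density of
$D_i$ with respect to $D'$ is $1+g'/(1+b)$. Since $\abs{g'}$ and $\abs b$ are
at most $1/2$, this differs from $1+g'$ by at most $\abs b$. Applying
\eqref{eq:mean} to $D'$ and to $D$ gives $\E_{t_i}\abs b\le m^{-3}$. Together
with \eqref{eq:one}, this yields
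\[
\TV\big(\E_{t_i}D_i^{m'},\,D_{i-1}^{m'}\big)\le m'\,m^{-3}+m^{-2}\le3m^{-2}.
\]
Average over $t_1,\dots,t_{i-1}$ and sum over $i$. The law of $S'$ under
$\sP_{m'}$ is then within total variation distance
$k(3m^{-2}+Cm^{-3})=o(1)$ of $D^{m'}$.

\medskip\noindent\textbf{The joint laws.}
Let $Y_\psi(S')=\E_{t\sim\G}\prod_{z\in S'}(1+g_\psi(t,z))$. With respect to
$\G^k\times D^{m'}$, the densities of $\sP_{m'}$ and $\sQ_{m'}$ have the same
numerator $\prod_{z\in S'}p_\bt(z)$, and
\[
\frac{d\sQ_{m'}}{d\sP_{m'}}=\frac{Z(\bt)^{m'}}{\prod_{\psi\in\Psi}Y_\psi(S')^h}.
\]
By \eqref{eq:one} with $D'=D$, all the $Y_\psi$ are within $m^{-3/2}$ of $1$
with probability $1-o(1)$ under $D^{m'}$. By the previous step the same is true
under $\sP_{m'}$. Also $\abs{Z(\bt)-1}\le m^{-2}$ with $\sP_{m'}$-probability
$1-o(1)$. On these events the ratio is $1+o(1)$, since $h\le m$. Hence
$\TV(\sP_{m'},\sQ_{m'})=\E_{\sP_{m'}}(1-d\sQ_{m'}/d\sP_{m'})_+=o(1)$.\qed

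\subsection{Proof of Lemma~\ref{lem:move}}

Fix $\psi$. Draw $t\sim\G$ and then $m$ independent examples from
$(1+g_\psi(t,\cdot))D$. The sample has density $Y_\psi$ with respect to $D^m$,
and the posterior of $t$ is $\pi_{S,\psi}$. The mutual information between $t$
and $S$ is at most the expected divergence of the conditional law of $S$ from
any fixed law. Taking $D^m$ as that law, and bounding the KL divergence by the
$\chi^2$ divergence, gives
\[
\E_{S\sim D^m}\big[Y_\psi(S)\,\KL(\pi_{S,\psi}\|\G)\big]
\le m\,\E_t\E_Dg_\psi^2\le m\eta^2=\epsilon^2n .
\]
By \eqref{eq:one}, $Y_\psi\ge1/2$ with probability $1-o(1)$. By Markov's
inequality, $\KL(\pi_{S,\psi}\|\G)\le\epsilon n/2$ with probability at least
$1-4\epsilon-o(1)$. Apply Lemma~\ref{lem:tal} and take a union bound over
$\Psi$.\qed

\subsection{Proof of Lemma~\ref{lem:shift}}

Fix a good $S$. Under $\sQ_{m+1}$ the test point $z=(x,y)$ has law $D$. For
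unit $j$ abbreviate $\psi=\psi_j$, $g=g_\psi$ and $t=t_{j,\psi}$. Let
$\E^\circ$ denote expectation when $(t,\xi_j)$ follows the coupling of
Lemma~\ref{lem:move} and $\xi'_j$ is an independent standard Gaussian vector.
This reference law does not depend on $z$. Given $(S,z)$, the triples
$(t,\xi_j,\xi_j')$ are independent across $j$, and each has density
\[
\frac{1+g(t,z)}{1+\E^\circ g(t,z)}\le3
\]
with respect to its reference law.

Put $X_j=\phi(U_j)-\E^\circ\phi(U_j)$. Then $\E^\circ X_j=0$,
$\E^\circ X_j^2\le v(x)^2$, and
\[
f_{\w+\nv}(x)-\bar f(x)=\sum_ja_js_jX_j .
\]
Given $(S,z)$, this sum has variance at most $3v(x)^2T_2^2$. Since
$\E_Dv^2=1$, its mean absolute deviation from its conditional mean, averaged
over $z$, is at most $\sqrt3\,T_2$. By \eqref{eq:T2} this is at most
$\sqrt{3\epsilon}\,\eta T_1$.

The conditional mean of $X_j$ is $\E^\circ[X_jg]/(1+\E^\circ g)$. As
$\abs g\le2\eta\le1/2$, it differs from $\E^\circ[X_jg]$ by at most
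$8\eta^2v(x)$. The function $\psi$ is $1$-Lipschitz and $\bar\psi$ is
$\sqrt{K/n}$-Lipschitz, so
\[
\abs{g(t,z)-\eta y\psi(G_j)}\le\eta\Big(\abs{(t-\xi_j)\cdot x}
+\sqrt{K/n}\,\norm{t-\xi_j}+\abs{\bar\psi(\xi_j)}\Big).
\]
By \eqref{eq:move} and \eqref{eq:mean}, the root mean square of the right
side, over $z\sim D$ and the reference law, is at most
$\eta(2\sqrt{K\epsilon}+\vartheta)$. The Cauchy--Schwarz inequality now gives,
for large $n$,
\[
\E_{z\sim D}\Big\lvert\E[X_j\mid S,z]-\eta y\,\E^\circ[X_j\psi_j(G_j)]\Big\rvert
\le\eta\big(8\eta+2\sqrt{K\epsilon}+\vartheta\big)\le C\sqrt\epsilon\,\eta .
\]
Finally, $a_j\E^\circ[X_j\psi_j(G_j)]=-\abs{a_j}r_j(x)$. Multiplying by
$ya_js_j$ and summing over $j$ shows that the conditional mean of
$y(f_{\w+\nv}(x)-\bar f(x))$ is within $C\sqrt\epsilon\,\eta T_1$ of
$-\eta T_1r(x)$ in $L^1(D)$. Adding the deviation bound completes the
proof.\qed

\section{Supporting results}

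\begin{lem}[Talagrand \cite{tal}]\label{lem:tal}
For every probability measure $\pi$ on $\R^n$ there is a coupling $(t,\xi)$ of
$\pi$ and $\G$ with $\E\norm{t-\xi}^2\le2\KL(\pi\|\G)$.
\end{lem}

When $\pi$ has a positive density, the coupling can be built one coordinate at
a time from conditional distribution functions. It then depends measurably on
any parameter of the density.

The next lemma is a Gaussian form of second order concentration \cite{bcg}.
We include a short proof.

\begin{lem}\label{lem:second}
Let $F:\R^n\to\R$ be bounded and twice continuously differentiable, with
$\E_\G F=0$ and $\norm{\nabla^2F}_2\le1/2$ everywhere. Then
$\ln\E_\G e^F\le\E_\G\norm{\nabla F}^2$.
\end{lem}

\begin{proof}
Let $\pi$ have density proportional to $e^F$ with respect to $\G$. Put
$H=\KL(\pi\|\G)$ and $A=\E_\G\norm{\nabla F}^2$, so that
$\ln\E_\G e^F=\E_\pi F-H$. With the coupling of Lemma~\ref{lem:tal}, Taylor's
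theorem gives
\[
\E_\pi F=\E[F(t)-F(\xi)]
\le\E\big[\norm{\nabla F(\xi)}\norm{t-\xi}\big]+\tfrac14\E\norm{t-\xi}^2
\le\sqrt{2AH}+H/2 .
\]
Hence $\ln\E_\G e^F\le\sqrt{2AH}-H/2\le A$.
\end{proof}

\end{document}
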